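# A short proof of the (3 + ε)-approximation for the Capacitated Orienteering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Capacitated Orienteering Problem asks for a most profitable $s$–$t$ path in a metric graph, subject to a bound on its length and a bound on the total demand of its nodes. Bock and Sanità showed that an $\alpha$-approximation algorithm for the Orienteering Problem, which has no demands, yields a $(1+\alpha+\varepsilon)$-approximation algorithm for the capacitated problem. This gives a factor of $3+\varepsilon$ in general undirected metrics.

We give a short and elementary proof of their theorem, which also removes the $\varepsilon$ from the reduction. On $n$ nodes we obtain the factor $1+\alpha$ with at most $n^2$ calls to the given algorithm. We guess one node and one threshold, solve the uncapacitated problem on the nodes that pass the resulting test, and delete nodes from the path until it meets the capacity bound.

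*Keywords:* Orienteering, Knapsack constraint, Approximation algorithms

## 1. Introduction

An instance of the Orienteering Problem (OP) consists of a complete undirected graph $G=(V,E)$ on $n$ nodes with metric edge lengths $d$, two terminals $s,t\in V$, profits $\pi:V\to\mathbb{N}$ and a bound $D$. Among the $s$–$t$ paths of length at most $D$, one seeks a path whose nodes have the largest total profit. An instance of the *Capacitated* Orienteering Problem (COP) also specifies demands $r:V\to\mathbb{N}$ and a capacity $C\in\mathbb{N}$, and the demands of the nodes on the path must add up to at most $C$. Zero profits and zero demands are allowed.

The main theorem of Bock and Sanità [6] turns any $\alpha$-approximation algorithm for OP into a $(1+\alpha+\varepsilon)$-approximation algorithm for COP, for every fixed $\varepsilon>0$. With the algorithm of Chekuri, Korula and Pál [7] for OP, the resulting factor is $3+\varepsilon$. This bound remains in use, for instance in recent work on the Traveling Thief Problem [8].

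In this note we prove the theorem with $1+\alpha$ in place of $1+\alpha+\varepsilon$. The proof uses no Lagrangian relaxation, no search for the optimal value, no division into large and small nodes, and no enumeration of sets of nodes. The algorithm for OP is run on induced subgraphs with the original profits.

The idea is to let a node $g$ of largest demand on an optimal path play two roles. The other nodes of that path have total demand at most $C-r(g)$, which limits the profit we lose by discarding nodes with a poor ratio of profit to demand. On the other hand, if we delete nodes of demand at most $r(g)$ from an overloaded path until it fits, then more than $C-r(g)$ demand remains. The same quantity appears in both estimates, so the size of the last deleted node costs nothing in the approximation factor. The computed path is not required to visit $g$.

The approximation schemes of [6] for trees and Euclidean metrics are separate results, which we do not treat.

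### 1.1. Related work

Gupta, Krishnaswamy, Nagarajan and Ravi [9] studied COP under the name Knapsack Orienteering and obtained the factor $2\alpha$ by Lagrangian relaxation. Alemán Espinosa and Swamy [2, Theorem 2.1] gave a short Lagrangian reduction for a class of routing problems that includes OP. It makes only $O(\varepsilon^{-1}\log n)$ calls, but its factor is $(2+\alpha)(1+\varepsilon)$.

Similar bounds are known for adding a budget to other maximization problems. For families closed under taking subsets, Kulik, Shachnai and Tamir [10] obtain $2+\alpha+\varepsilon$ by binary search on a Lagrange multiplier. They reach $1+\alpha+\varepsilon$ by enumerating sets of profitable elements, provided that one can also approximate the problem in which these elements are forced into the solution. Badanidiyuru, Dobzinski and Oren [5] obtain $2+\varepsilon$ for subadditive functions with exact demand queries, by enumerating sets of expensive items. A Lagrangian reduction with the same $1+\alpha$ trade-off appears in recent work on norm-budgeted packing [1].

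Both ingredients of our algorithm have precedents. Discarding elements in order of their cost-to-value ratio and solving the unbudgeted problem on the rest is used in budget-feasible mechanism design by Amanatidis, Birmpas and Markakis [3] and by Leonardi, Monaco, Sankowski and Zhang [11]. Setting aside the capacity of the largest item of an optimal solution is a known device in submodular maximization under a knapsack constraint; see Avdiukhin, Yaroslavtsev and Zhou [4]. Our contribution is to combine the two so that the estimates match exactly. We had access to [6] only as far as the opening of its Section 2, so our comparison with that paper concerns its statement and not the individual steps of its proof.

## 2. A (1 + α)-approximation algorithm for general graphs

For $\alpha\ge 1$, an $\alpha$-approximation algorithm runs in polynomial time and returns a feasible solution worth at least a $1/\alpha$ fraction of the optimum. We write $\pi(W)$ and $r(W)$ for the total profit and total demand of a node set $W$, and we identify a path with its node set in such expressions. The *inner* nodes of an $s$–$t$ path are those other than $s$ and $t$. To *delete* an inner node is to join its two neighbours on the path directly. By the triangle inequality, this does not increase the length.

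We assume that $d(s,t)\le D$ and $r(\{s,t\})\le C$, since otherwise there is no feasible path. Every path contains the terminals, so after subtracting $r(\{s,t\})$ from $C$ we may also assume that $r(s)=r(t)=0$.

**Theorem 1.** *Given an $\alpha$-approximation algorithm $\mathcal{A}$ for OP, there is a $(1+\alpha)$-approximation algorithm for COP that calls $\mathcal{A}$ at most $n^2$ times.*

For a node $g$ and a real number $\mu\ge0$, let

$$
U(g,\mu)=\{g\}\cup\{v\in V:\ r(v)\le r(g)\ \text{ and }\ r(v)\le\mu\,\pi(v)\}.
$$

This set contains $s$ and $t$. It does not change when $\mu$ is rounded down to the nearest element of

$$
M=\{0\}\cup\{r(v)/\pi(v):\ v\in V,\ \pi(v)>0\}.
$$

Thus, by trying all $\mu\in M$, the following algorithm examines $U(g,\mu)$ for every real $\mu\ge 0$.

> **Algorithm 1.** For every $g\in V$ and every $\mu\in M$:
>
> 1. Run $\mathcal{A}$ on the subgraph induced by $U(g,\mu)$, ignoring demands. Let $P$ be the path it returns.
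> 2. While the demand of the path exceeds $C$, delete an inner node: $g$ if it is one, and an arbitrary one otherwise. Let $Q$ be the resulting path.
>
> Return the most profitable path $Q$ found.

**Proof of Theorem 1.** Step 2 terminates because the terminals have demand zero, and every path $Q$ satisfies both constraints. Since $r(s)=0$, we have $|M|\le n$, so there are at most $n^2$ calls to $\mathcal{A}$.

Let $P^*$ be an optimal path and put $T=\pi(P^*)/(1+\alpha)$. We may assume that $T>0$. Let $g$ be a node of largest demand on $P^*$, and define $\mu\ge0$ by

$$
\mu T=C-r(g).
$$

Consider the iteration that examines $U=U(g,\mu)$. We show that it yields $\pi(Q)\ge T$.

*Step 1 finds profit at least $T$.* Let $X$ be the set of nodes of $P^*$ outside $U$. Then $g\notin X$, and by the choice of $g$, every $v\in X$ has $r(v)>\mu\,\pi(v)$. So either $X$ is empty, or

$$
\mu\,\pi(X)<r(X)\le C-r(g)=\mu T. \tag{1}
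$$

In both cases $\pi(X)<T$. Deleting $X$ from $P^*$ leaves an $s$–$t$ path within $U$ of length at most $D$ and profit at least $(1+\alpha)T-T=\alpha T$. Hence $\pi(P)\ge T$.

*Step 2 keeps profit at least $T$.* This is clear if no node is deleted. Otherwise $g$ is not an inner node of $Q$, so every node $v$ of $Q$ has $r(v)\le\mu\,\pi(v)$. Before the last deletion the demand exceeded $C$, and the deleted node had demand at most $r(g)$. Therefore

$$
\mu\,\pi(Q)\ge r(Q)>C-r(g)=\mu T, \tag{2}
$$

and so $\pi(Q)>T$. ∎

The case $\mu=0$ needs no separate treatment: (1) and (2) are strict, so each of them implies $\mu>0$ whenever it applies.

The only outside result we use is the following, and it serves only to supply a value of $\alpha$.

**Theorem 2** (Chekuri, Korula and Pál [7]). *For every fixed $\varepsilon>0$, OP in undirected metrics has a $(2+\varepsilon)$-approximation algorithm.*¹

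Theorems 1 and 2 together give the bound of Bock and Sanità.

**Corollary 3.** *For every fixed $\varepsilon>0$, COP in undirected metrics has a $(3+\varepsilon)$-approximation algorithm.*

---

¹ The result is stated in [7] for unit profits. For completeness, we recall the standard scaling argument for general profits. Discard the nodes $v$ with $d(s,v)+d(v,t)>D$, and let $p$ be the largest remaining profit, so that $p\le\mathrm{OPT}$. We may assume that $p>0$. For a small constant $\delta>0$, put $\kappa=\delta p/n$ and replace each node $v$ by $\lfloor\pi(v)/\kappa\rfloor+1$ copies at distance zero from each other. There are $O(n^2/\delta)$ copies, and some feasible path visits at least $\mathrm{OPT}/\kappa$ of them. A $(2+\delta)$-approximation algorithm for unit profits therefore visits $N\ge \mathrm{OPT}/((2+\delta)\kappa)$ copies. Shortcutting gives a feasible path in $G$ of profit at least $\kappa(N-n)\ge\big(\tfrac{1}{2+\delta}-\delta\big)\mathrm{OPT}$.
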